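\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[2]{\left\|#1\right\|_{(#2)}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\title{On the Number of Copies of the Forward Problem\\ Needed for Inverse Integer Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse of an integer linear optimization problem in $n$ variables can be solved by optimizing many times over one copy of the forward model, or by optimizing once over $n$ linked copies. We ask what lies between these extremes. Suppose that the feasible set is a black box whose points have entries of absolute value at most $U$, and that one call optimizes an arbitrary objective over $k$ copies of it. One call suffices when $k=n$, and two suffice when $k=n-1$. We prove that for $k=n-2$, every deterministic algorithm needs $\Omega(n\log U/\log n)$ calls once $U$ exceeds a fixed polynomial in $n$. For such $U$, every $k\le n-2$, and the $\ell_1$, $\ell_2$, and $\ell_\infty$ norms, the optimal number of calls is $(n^2/k)\log U$ up to a factor $O(\log n)$, and up to a constant factor when $k\le n/100$. Thus, until the number of copies is within one of the size of a Carath\'eodory certificate, linking them is worth little more than using them one after another.
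\end{abstract}

\section{Introduction}

This paper is about the cost of solving an inverse integer linear optimization problem by means of its forward problem. \citet{BR} connect the two problems in two ways. The first is a Cook reduction, in which a cutting-plane method solves the forward problem repeatedly. The second is a certificate, supplied by Carath\'eodory's theorem, that consists of about $n$ feasible points. A search for this certificate is a single optimization problem containing about $n$ copies of the forward constraints, and so gives a Karp reduction. In closing, they raise the prospects of algorithms with fewer oracle calls, of direct algorithms, and of a Karp version of the equivalence of optimization and separation.

Placing the two reductions side by side leads to a question. \emph{If each problem that we solve may contain $k$ copies of the forward model, linked in any way we like, how many problems must we solve?} One might expect a few rounds to assemble the certificate when each round supplies most of it. The answer is instead abrupt. For integer points with entries bounded by a sufficiently large $U$, the number of problems is as follows.
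\begin{center}
\begin{tabular}{lll}
\hline
Copies & Necessary & Sufficient\\
\hline
$k\ge n$ & $1$ & $1$\\
$k=n-1$ & $2$ & $2$\\
$n/100<k\le n-2$ & $\Omega(n\log U/\log n)$ & $O(n\log U)$\\
$k\le n/100$ & $\Omega((n^2/k)\log U)$ & $O((n^2/k)\log U)$\\
\hline
\end{tabular}
\end{center}
The lower bounds concern deterministic algorithms that treat the feasible set as a black box, and they hold for every $p$-norm. The upper bounds in the last two rows are for $p\in\{1,2,\infty\}$. The third row is the main result.

\subsection{Formulations}

The \emph{forward problem} is
\begin{equation}\label{eq:milp}\tag{MILP}
\max_{x\in\cS} d^\top x,
\end{equation}
where $\cS$ is a nonempty subset of the box $\mathcal{B}=\Z^n\cap[-U,U]^n$ and $U\ge1$ is an integer. We regard $\cS$ as the set of values taken by the $n$ variables that appear in the objective. The model may have auxiliary variables, so any subset of $\mathcal B$ can occur. Corollary~\ref{cor:pure} treats models without them.

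Given a target $x^0\in\mathcal B$ and an estimate $c\in\mathcal B$, a vector $d$ is a \emph{feasible objective} if $d^\top(x-x^0)\le0$ for all $x\in\cS$. For a fixed $p\in[1,\infty]$, the \emph{inverse problem} is to compute
\begin{equation}\label{eq:imilp}\tag{IMILP}
z(\cS)=\min\{\|c-d\|_p \mid d \text{ is a feasible objective}\}.
\end{equation}
The problems that we allow ourselves to solve have the form
\begin{equation}\label{eq:milpk}\tag{MILP-$k$}
\max\{f(x^1,\dots,x^k,y)\mid x^1,\dots,x^k\in\cS,\ (x^1,\dots,x^k,y)\in\mathcal F\},
\end{equation}
where the objective $f$ and the linking constraints $\mathcal F$ are arbitrary, but are chosen without sight of the description of $\cS$.

\subsection{The Separation Problem}\label{sec:sep}

For two choices of $c$, the inverse problem contains a membership problem.

\begin{lemma}\label{lem:cone}
Let $x^0=0$. Suppose that $p<\infty$ and $c=\one$, or that $p=\infty$ and $c$ is a coordinate vector. Then $z(\cS)=\|c\|_p$ if $c\in\cone(\cS)$, and $z(\cS)<\|c\|_p$ otherwise.
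\end{lemma}
\begin{proof}
The objective $0$ is feasible. If $c\in\cone(\cS)$, every feasible $d$ has $c^\top d\le0$, and H\"older's inequality gives $\|c-d\|_p\ge\|c\|_p$. Otherwise, Farkas' lemma gives a feasible $d$ with $c^\top d>0$, and $\|c-td\|_p<\|c\|_p$ for small $t>0$.
\end{proof}

If $0\in\cS\subseteq\Z^n_+$, a nonnegative combination of nonzero points of $\cS$ that equals $\one$ has total weight at most $n$. Hence $\one\in\cone(\cS)$ if and only if $\one/n\in\conv(\cS)$. Lower bounds for such instances therefore apply to the separation problem as well.

\subsection{Previous Work}

\citet{AO} derive the tractability of inverse problems from the equivalence of optimization and separation due to \citet{GLS}. \citet{Wang} gives a cutting-plane algorithm for the integer case, and \citet{BCZ} accelerate it by restricting the forward problem to a trust region. Both cut generation problems are instances of~\eqref{eq:milpk} with $k=1$. \citet{DVZ} study upper bounds for exact linear optimization in the oracle model.

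\citet{NY} prove that convex minimization to accuracy $\eps$ takes $\Omega(n\log(1/\eps))$ subgradients. Their hard functions are not support functions of integer polytopes, and their oracle is local. \citet{KY} bound the number of optimization calls in approximate packing and covering from below, by a quantity smaller than the number of constraints.

Closest to our case $k=1$ is the $\Omega(n^2\log U)$ bound of \citet{MT} for learning a halfspace on a grid. There, the adversary may return whichever violated constraint is least useful. Here, the algorithm dictates which point is returned, and a single call would expose the threshold that their adversary makes the learner find by bisection. We know of no published treatment of~\eqref{eq:milpk} for $k>1$.

Several ingredients of our proofs are borrowed. Adversaries that maintain nested intervals go back to \citet{NY}. Sums of separately accessible convex functions are used for lower bounds by \citet{TL} and \citet{AB}. Perturbing a point at successive scales to control its Diophantine properties is in the spirit of \citet{Schmidt}. The upper bounds rest on standard cutting-plane and Helly arguments.

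Section~\ref{sec:algo} gives the upper bound for one copy, Section~\ref{sec:oracle} defines the oracle model, and Section~\ref{sec:main} contains the main results.

\section{A Cutting-plane Algorithm}\label{sec:algo}

We use the following guarantee for the center of gravity method.

\begin{proposition}[{\citealp[Theorem 2.1]{Bubeck}}]\label{prop:cog}
Let $\Phi$ be a continuous convex function on a convex body in $\R^n$, with values in an interval of length $\Delta$. Then $N$ evaluations of $\Phi$ and a subgradient yield a value within $(1-1/e)^{N/n}\Delta$ of the minimum.
\end{proposition}

\begin{theorem}\label{th:upper}
For $p\in\{1,2,\infty\}$ and $n\ge2$, the value $z(\cS)$ can be computed by solving $O(n^2\log(nU))$ instances of~\eqref{eq:milp}.
\end{theorem}
\begin{proof}
By duality, $z(\cS)=c^\top v$ for some $v\in\cone(\cS-x^0)$ of dual norm at most one. Write $v=\sum_j\lambda_j(x^j-x^0)$ with $\lambda\ge0$ and linearly independent generators. Cramer's rule gives $\sum_j\lambda_j\le\Lambda:=n\cdot n!\,(2U)^n$. The function
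\[
\Phi(d)=\|c-d\|_p+\Lambda\max\Big\{0,\ \max_{x\in\cS}d^\top(x-x^0)\Big\}
\]
satisfies $\Phi(d)\ge v^\top(c-d)+v^\top d=z(\cS)$. Equality holds at an optimal solution of~\eqref{eq:imilp}, which lies in $c+[-nU,nU]^n$. On this box $\Phi\le(nU)^{O(n)}$, and one forward solve gives a value and a subgradient.

For $p\in\{1,\infty\}$, the number $z(\cS)$ is the value of a linear optimization problem with $O(n)$ variables and integer data of size $O(U)$. For $p=2$, it is the length of the projection of $c$ onto the span of some of the vectors $x-x^0$. In both cases, $z(\cS)$ or $z(\cS)^2$ is rational with denominator $(nU)^{O(n)}$. An error of $(nU)^{-Cn}$, for a suitable constant $C$, therefore determines it. Proposition~\ref{prop:cog} reaches this error within the stated number of solves.
\end{proof}

\section{Oracle Complexity}\label{sec:oracle}

\subsection{Definitions}

An instance of~\eqref{eq:milpk} ranks the tuples $(x^1,\dots,x^k)$ by their best objective value, with tuples that violate the linking constraints placed last. Conversely, every ranking of a finite set is induced by some mixed integer linear model. We therefore work with rankings.

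\begin{definition}\textbf{$k$-Copy Oracle}
\begin{itemize}
\item INPUT: a total order on $\mathcal B^k$.
\item OUTPUT: the first member of $\cS^k$ in this order.
\end{itemize}
\end{definition}

\begin{definition}
$N_k(n,U)$ is the smallest worst-case number of calls to the $k$-copy oracle with which a deterministic algorithm computes $z(\cS)$, given $c$ and $x^0$. Computation between calls is free.
\end{definition}

One call can simulate $k$ consecutive forward solves. Order the tuples first by the objective chosen for $x^1$, then by the objective that would be chosen for $x^2$ after receiving $x^1$, and so on, breaking ties at each position by a fixed rule. Theorem~\ref{th:upper} thus gives
\begin{equation}\label{eq:upper}
N_k(n,U)=O\big((n^2/k)\log(nU)\big)\qquad\text{for } k\le n,\ p\in\{1,2,\infty\}.
\end{equation}

\subsection{Adversaries}\label{sec:adv}

Our adversaries answer call $j$ with the first tuple in some family $\mathcal T_j$. These answers are correct for every set $\cS$ that contains all points returned and satisfies $\cS^k\subseteq\mathcal T_j$ for every $j$. We exhibit two such sets with different optimal values. Taking a rational bound between the two values shows that the lower bounds also hold for the primal and dual bound verification problems of \citet{BR}.

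\section{Oracle Complexity of Inverse MILP}\label{sec:main}

\subsection{Cases Solvable with Two Calls}

\begin{theorem}\label{th:two}
For every $p$ and $n\ge2$, we have $N_n(n,U)=1$ and $N_{n-1}(n,U)=2$.
\end{theorem}
\begin{proof}
For $X\subseteq\cS$, let $d(X)$ be the unique lexicographic minimizer of $(\|c-d\|_p,\|c-d\|_2)$ over the objectives feasible for $X$. Call the minimal pair the \emph{value} of $X$. It is monotone in $X$, and $X$ has the value of $\cS$ only if $d(X)=d^*:=d(\cS)$.

Let $G$ be the convex set of vectors whose pair is smaller than that of $d^*$. No $d\in G$ satisfies all constraints binding at $d^*$, since a short step from $d^*$ toward $d$ would be a feasible improvement. The binding halfspaces share the origin, so by Helly's theorem some $n$ or fewer of them have intersection disjoint from $G$. If $d^*\ne0$, these halfspaces are invariant under translation along $d^*$. Projecting along $d^*$ then reduces the number to $n-1$.

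With $k=n$, one call that maximizes the value of the tuple therefore determines $d^*$. With $k=n-1$, the same call returns a set $X$, and a forward solve tests whether $d(X)$ is feasible. If so, $d^*=d(X)$. If not, $d^*=0$.

To see that one call with $k=n-1$ is not enough, take $x^0=0$ and $c$ as in Lemma~\ref{lem:cone}. Let $\cS$ consist of $0$ and $n$ linearly independent points having $c$ as a strictly positive combination. For $c=\one$, use the coordinate vectors. For $c=e_n$, use $e_n+e_i$ for $i<n$ and $e_n-\sum_{i<n}e_i$. The answer omits one of these points. Deleting that point preserves the answer and changes $z$.
\end{proof}

\subsection{General Case}

\paragraph{Definitions.}
From now on $x^0=0$ and $0\in\cS$, unless stated otherwise. The hard instances have $m$ \emph{blocks} of points, marked by the vectors
\[
s_i=e_i\quad(i<m),\qquad s_m=-(e_1+\dots+e_{m-1}),
\]
which sum to zero.

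\paragraph{Informal Discussion.}
Think of a point in block $i$ as a constraint $u_i+L(w)\le0$, where $\sum_iu_i=0$, the variable $w$ is a scalar, and $L$ is affine. Each block then describes a convex function of $w$. The system is feasible if the sum of these functions is nonpositive somewhere. A call with $k<m$ misses some blocks, and the adversary uses these to move the minimizer of the sum. Tangents collected away from the new minimizer are slack there. The game then restarts on a shorter interval.

When $k$ is small, we can spend a constant fraction of the coordinates on writing the coefficients of $L$ to $\Omega(n\log(U+1))$ bits. When $k=n-2$, this is impossible, because we need $n-1$ blocks and only two coordinates remain. The same coordinates must then identify the block and carry the precision. The adversary achieves this by perturbing the objective in every round, so that small changes to an integer point can adjust its constraint at every scale.

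\paragraph{Formal Proofs for Few Copies.}
Let $n$ be large, and put
\[
m=\lfloor n/11\rfloor,\qquad Q=U+1,\qquad T=\lfloor\log_{121}(Q^m/m)\rfloor,\qquad \delta_j=11^{T-j}.
\]
For a \emph{leaf} $\sigma\in\{\pm1\}^T$, let $y_j(\sigma)=\sum_{l\le j}\sigma_l\delta_l$, and let $\sigma_{<j}$ be its prefix of length $j-1$. A \emph{table} $\omega$ assigns a digit $\omega(i,v)\in\{-2,\dots,2\}$ to each block $i$ and each sign string $v$ of length less than $T$. It defines affine functions
\[
L_{i,\sigma}(w)=\sum_{j=1}^T\big(\sigma_j-\omega(i,\sigma_{<j})\big)\,\delta_j\,\big(w-y_{j-1}(\sigma)\big).
\]
The table is \emph{balanced} at $\sigma^*$ if $\sum_i\omega(i,\sigma^*_{<j})=m\sigma^*_j$ for every $j$. In that case $\sum_iL_{i,\sigma^*}\equiv0$.

\begin{lemma}\label{lem:gap}
If $\sigma\neq\sigma^*$ and $w^*=y_T(\sigma^*)$, then $L_{i,\sigma}(w^*)\le L_{i,\sigma^*}(w^*)-1$ for every table and every $i$.
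\end{lemma}
\begin{proof}
Telescoping gives
\[
2\sum_j\sigma_j\delta_j\big(w-y_{j-1}(\sigma)\big)=w^2-\big(w-y_T(\sigma)\big)^2+\sum_j\delta_j^2 .
\]
Let $j$ be the first position at which the leaves differ, and note that $\sum_{l>j}\delta_l\le\delta_j/10$. The terms without digits contribute $-\frac12(w^*-y_T(\sigma))^2\le-\frac12(1.8\,\delta_j)^2$ to $L_{i,\sigma}(w^*)-L_{i,\sigma^*}(w^*)$. The terms with digits cancel for $l\le j$. For $l>j$, we have $|w^*-y_{l-1}(\sigma)|\le2.2\,\delta_j$ and $|w^*-y_{l-1}(\sigma^*)|\le0.1\,\delta_j$, so these terms contribute at most $0.46\,\delta_j^2$. The total is at most $-1.16\,\delta_j^2$.
\end{proof}

Besides $e_1,\dots,e_{m-1}$, introduce coordinate vectors $a_l,b_l$ for $0\le l<m$ and $a'_l,b'_l$ for $0\le l<m-1$. This makes $5m-3$ coordinates. Write $mL_{i,\sigma}(w)+1=\alpha+\beta w$. The integers $\alpha,\beta$ have absolute value below $m\cdot121^T\le Q^m$, so they have base-$Q$ digits $\alpha_l,\beta_l\in[-U,U]$. Put
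\[
x_\omega(i,\sigma)=s_i+\sum_l\alpha_la_l+\sum_l\beta_lb_l .
\]
Let $F$ consist of $0$, the points $\pm(a_l-a'_l)$ and $\pm(Ua_l+a'_l-a_{l+1})$, and their analogues for $b$.

\begin{lemma}\label{lem:cert}
Let $\omega$ be balanced at $\sigma^*$. Let $\cS$ consist of $F$ and the points $x_\omega(i,\sigma)$ for some collection of pairs $(i,\sigma)$.
\begin{enumerate}
\item[(i)] If all pairs $(i,\sigma^*)$ occur, then $a_0$ is a nonnegative combination of points of $\cS$ with total weight at most $4m+1$.
\item[(ii)] If some pair $(i_0,\sigma^*)$ does not occur, then $a_0\notin\cone(\cS)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\sum_ix_\omega(i,\sigma^*)=\sum_l\bar\alpha_la_l+\sum_l\bar\beta_lb_l$, where the coefficients lie in $[-mU,mU]$, $\sum_l\bar\alpha_lQ^l=m$, and $\sum_l\bar\beta_lQ^l=0$. Set $\gamma_{-1}=-m$ and $\gamma_l=(\bar\alpha_l+\gamma_{l-1})/Q$. Then $|\gamma_l|\le m$, $\gamma_{m-1}=0$, and
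\[
\sum_l\bar\alpha_la_l=ma_0+\sum_{l=0}^{m-2}\gamma_l(Qa_l-a_{l+1}).
\]
Each of $\pm(Qa_l-a_{l+1})$ is a sum of two points of $F$. The $b$-part is cancelled in the same way, starting from $\gamma_{-1}=0$. This represents $ma_0$ with total weight at most $m+4m^2$.

(ii) Let $w^*=y_T(\sigma^*)$. Define $d$ to take the value $Q^l$ on $a_l,a'_l$ and the value $w^*Q^l$ on $b_l,b'_l$, and to satisfy
\[
d^\top s_i=-mL_{i,\sigma^*}(w^*)-1\quad(i\ne i_0),\qquad d^\top s_{i_0}=-mL_{i_0,\sigma^*}(w^*)+m-1 .
\]
This is possible because the right-hand sides sum to zero. The vector $d$ vanishes on $F$ and on $x_\omega(i,\sigma^*)$ for $i\ne i_0$. By Lemma~\ref{lem:gap}, it is nonpositive on $x_\omega(i,\sigma)$ for $\sigma\ne\sigma^*$. Finally, $d^\top a_0=1$.
\end{proof}

\begin{theorem}\label{th:few}
Let $p\in[1,\infty]$, let $n$ be sufficiently large, and let $U\ge1$ and $k\le n/100$. Then
\[
N_k(n,U)=\Omega\big((n^2/k)\log(U+1)\big).
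\]
For $p<\infty$, this holds even when $c=\one$ and $0=x^0\in\cS\subseteq\{0,\dots,U\}^n$.
\end{theorem}
\begin{proof}
Let $W(\omega)$ consist of $F$ and all points $x_\omega(i,\sigma)$. The adversary keeps a partial table and a sign string $v$, both initially empty. It answers a call with the first tuple in $\bigcup_\omega W(\omega)^k$, where $\omega$ ranges over the completions of the partial table. It then chooses an $\omega$ that accounts for the answer. For each returned point outside $F$, it \emph{marks} one pair $(i,\sigma)$ that produces the point, and it fixes the entries $\omega(i,\sigma_{<j})$ for all $j$.

The calls are divided into $T$ phases of $q=\lfloor m/(8k)\rfloor\ge1$ calls. At the start of a phase, at most $m/8$ marked pairs have a leaf extending $v$. At its end, at most $m/4$ do. Choose a sign $\xi$ such that at most $m/8$ of these leaves extend $v\xi$. At most $m/4$ of the entries $\omega(\cdot,v)$ are fixed, and their sum lies in $[-m/2,m/2]$. The others can attain any integer sum in $[-3m/2,3m/2]$. Fix them so that $\sum_i\omega(i,v)=m\xi$, and replace $v$ by $v\xi$.

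After $T$ phases, $v$ is a leaf $\sigma^*$, and some pair $(i_0,\sigma^*)$ is unmarked. Complete the table arbitrarily; it is balanced at $\sigma^*$. Let $\cS_0$ consist of $F$ and all returned points, and let $\cS_1$ also contain all points $x_\omega(i,\sigma^*)$. Both sets lie in $W(\omega)$, so the answers are correct for both. By Lemma~\ref{lem:cert}, $a_0$ belongs to $\cone(\cS_1)$ but not to $\cone(\cS_0)$. Since $qT=\Omega((n^2/k)\log(U+1))$, Lemma~\ref{lem:cone} with $c=a_0$ settles the case $p=\infty$, after padding with zero coordinates.

For $p<\infty$, we lift the sets. Let $K=1+\lceil\log_2(4m+1)\rceil$. Introduce coordinate vectors $f_0,\dots,f_{K-1},f'_1,\dots,f'_K$, write $f_K=-a_0$, and add the points
\[
-Uf_{l-1}+f'_l+f_l,\qquad -f_{l-1}-f'_l\qquad(l=1,\dots,K).
\]
Replace every point $x$ by $(x^+,x^-,0)$, where $x^+$ and $x^-$ are its positive and negative parts. Add the point $(f_0,0,1)$ and a \emph{filler} $(e,e,0)$ for each coordinate vector $e$. The dimension is now at most $11m$. Pad it to $n$, adding the coordinate vector of each padding coordinate as a point.

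Consider a nonnegative combination of the lifted points that equals $\one$. The point $(f_0,0,1)$ has weight one, and positive and negative parts agree. The coordinates $f'_l$ and $f_{l-1}$ then force both points with index $l$ to have weight $Q^{-l}$. The original points must therefore sum to $Q^{-K}a_0$, which is impossible for $\cS_0$.

For $\cS_1$, use these weights together with $Q^{-K}$ times the combination in Lemma~\ref{lem:cert}(i). Positive and negative parts agree, and none exceeds one, since $(4m+1)UQ^{-K}\le1$. The fillers and padding points complete the sum to $\one$.

The adversary makes no use of coordinates, so it can play with the lifted points, with the added points included in every $W(\omega)$. Lemma~\ref{lem:cone} finishes the proof.
\end{proof}

\paragraph{Formal Proofs for $n-2$ Copies.}
We now reset the parameters. Let $n\ge32$, and put
\[
m=n-1,\quad B=4m^4,\quad H=4mB^2,\quad M=4HB,\quad R=2^{13}m^2M=2^{23}m^{15},\quad\theta=\tfrac1{64m}.
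\]
A \emph{profile} is a tuple $h=(h_1,\dots,h_m)$ of polynomials $h_i(t)=t^2+\alpha_it+\beta_i$, with integers $\alpha_i,\beta_i\in[-H,H]$, such that
\[
\sum_ih_i(t)=m(t-y)^2
\]
for some $y\in\{1,\dots,B\}$, called its \emph{key}. For $\ell\in\{1,\dots,B\}$, the tangent to $h_i$ at $\ell$ is $h_{i,\ell}(t)=h_i(t)-(t-\ell)^2$. It is affine, and $|h_{i,\ell}|\le M$ on $[0,B+1]$. At the key, $\sum_ih_{i,y}\equiv0$.

The first lemma allows any single block to move the key.

\begin{lemma}\label{lem:core}
There is a nonempty set $\cH$ of profiles with the following property. For every $h\in\cH$ and every $i$, at least $m$ members of $\cH$, with distinct keys, agree with $h$ outside block $i$.
\end{lemma}
\begin{proof}
Let $G=(2H+1)^{2(m-1)}$ be the number of choices of $h_1,\dots,h_{m-1}$. A sum of $m-1$ independent uniform integers from $[-H,H]$ has a symmetric unimodal distribution. It therefore lies in $[-H/2,H/2]$ with probability at least $1/(2m)$. If both $\sum_{i<m}\alpha_i$ and $\sum_{i<m}\beta_i$ lie in this interval, every key yields an admissible $h_m$, because $2mB$ and $mB^2$ are at most $H/2$. Hence there are at least $BG/(4m^2)=m^2G$ profiles.

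A \emph{fiber} is the set of profiles with prescribed entries outside one block. There are at most $mG$ fibers, and the members of a fiber have distinct keys. Repeatedly delete the remaining members of any fiber that has between $1$ and $m-1$ members left. At most $m(m-1)G$ profiles are deleted, and those that survive form $\cH$.
\end{proof}

Assume $U\ge(3n)^{120}$, so that $U\ge2R^8$. Let $L\ge1$ be the largest integer with $2R^{8L}\le U$, and put
\[
P=R^{2L},\quad V=P^4,\quad r=\lfloor n/16\rfloor,\quad T=1+rL,\quad \eps_j=P^{-2}R^{-2(j-1)},\quad\kappa_j=P\theta\eps_j/4 .
\]
The blocks are the disjoint sets
\[
X_i=\{Vs_i+g\mid g\in\Z^n,\ \|g\|_1\le V/(32M)\}\subseteq\mathcal B .
\]
Each $x\in X_i$ satisfies $\|x\|_1\le mV$.

Before call $j$, the adversary holds an interval $I_j$ and an affine map $d_j:\R\to\R^n$ whose last two coordinates are $w$ and $1$. Initially, $I_1=[0,1/4]$ and $d_1(w)=(0,\dots,0,w,1)$. Let $t_j$ be the increasing affine function that maps $I_j$ onto $[0,B+1]$. Let $\psi_{j,0},\psi_{j,1}$ be the two affine functions that equal $1$ at one end of $I_j$ and $0$ at the other. For an affine map $\varphi$, write
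\[
\nm{\varphi}{j}=\max_{w\in I_j}\|\varphi(w)\|_\infty .
\]
The interval $I_{j+1}$ will be a subinterval of $I_j$ that is shorter by the factor $R$. Consequently,
\begin{equation}\label{eq:norms}
\nm{\varphi}{j+1}\le\nm{\varphi}{j}\le2R\nm{\varphi}{j+1}.
\end{equation}
For $h\in\cH$, let $W_j(h)$ be the set of points $x$ that lie in some block $X_i$ and satisfy
\begin{equation}\label{eq:fit}
\nm{x^\top d_j/V-\eps_jh_{i,\ell}(t_j)}{j}\le\eps_j/8
\end{equation}
for some \emph{label} $\ell\in\{1,\dots,B\}$. Let $A_j$ consist of $0$ and all points returned before call $j$. For $k\le n-2$ and $j=1,\dots,T$, the adversary proceeds as follows.
\begin{enumerate}
\item Return the first tuple in $\bigcup_{h\in\cH}(A_j\cup W_j(h))^k$. Fix a profile $h$ that accounts for the answer, and a label for each new point in it.
\item The new points miss some block and use at most $m-1$ labels. By Lemma~\ref{lem:core}, choose $h^j\in\cH$ that agrees with $h$ outside that block and whose key $y_j$ is none of these labels. The new points lie in $W_j(h^j)$, with the same labels.
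\item Set
\[
I_{j+1}=\{w\mid y_j\le t_j(w)\le y_j+(B+1)/R\},\qquad \tilde d_j=d_j-\eps_j\sum_{i<m}h^j_{i,y_j}(t_j)\,e_i .
\]
Since the tangents at the key sum to zero, $s_i^\top(\tilde d_j-d_j)=-\eps_jh^j_{i,y_j}(t_j)$ for all $i$, including $i=m$.
\item Obtain $d_{j+1}$ from $\tilde d_j$ by the perturbation in the next lemma.
\end{enumerate}

\begin{lemma}\label{lem:perturb}
For each $j\le T$, there are $g^{j,0},g^{j,1}\in\Z^n$ with $\|g^{j,0}\|_1+\|g^{j,1}\|_1\le mP$, and an affine map $d_{j+1}$ that differs from $\tilde d_j$ only in the first $m-1$ coordinates, such that
\[
\nm{d_{j+1}-\tilde d_j}{j}\le\theta\eps_j,\qquad (g^{j,a})^\top d_{j+1}=\kappa_j\psi_{j,a}\quad(a=0,1).
\]
In particular, $\nm{d_{j+1}-d_j}{j}\le2M\eps_j$.
\end{lemma}
\begin{proof}
By induction, the first $m-1$ coordinates of $\tilde d_j$ are bounded on $I_j$ by $\sum_{l\le j}2M\eps_l\le1/(4m)$. Choose disjoint sets $E_0,E_1$ of these coordinates, each of size at least $(n-3)/2$.

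For each $g\in\{0,\dots,P\}^{E_a}$, the values of $g^\top\tilde d_j$ at the two ends of $I_j$ form a point of $[-P,P]^2$. Since $\kappa_j/P\ge P^{-r-3}$, this square is covered by at most $P^{2r+9}<P^{(n-3)/2}$ squares of side $\kappa_j/P$. Two vectors fall in the same square. Multiplying their difference by a suitable integer at most $P$ gives a vector $g^{j,a}$, supported on $E_a$, with
\[
P/2\le\|g^{j,a}\|_\infty\le P,\qquad\nm{(g^{j,a})^\top\tilde d_j}{j}\le\kappa_j .
\]
Choose a coordinate at which $g^{j,a}$ is largest in absolute value. Add to that coordinate of $\tilde d_j$ the affine function that makes the inner product equal to $\kappa_j\psi_{j,a}$. Its norm is at most $2\kappa_j/(P/2)=\theta\eps_j$. The two changes do not interact, since the supports are disjoint.
\end{proof}

Later rounds move the map very little. For $j<J\le T+1$, Lemma~\ref{lem:perturb} and~\eqref{eq:norms} give
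\begin{equation}\label{eq:drift}
\nm{d_J-d_{j+1}}{j}\le\sum_{l>j}(2R)^{l-j}\,2M\eps_l\le\frac{8M}{R}\,\eps_j=\frac{\theta\eps_j}{16m}.
\end{equation}

\begin{lemma}\label{lem:nested}
Let $x\in X_i$ and $j<J\le T+1$.
\begin{enumerate}
\item[(i)] We have $\nm{x^\top(d_J-d_j)/V+\eps_jh^j_{i,y_j}(t_j)}{j}\le\eps_j/16$.
\item[(ii)] If $\nm{x^\top d_J}{J}\le2MV\eps_J$, then $x\in W_j(h^j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $x=Vs_i+g$. By Step 3, the function in question equals
\[
g^\top(\tilde d_j-d_j)/V+x^\top(d_J-\tilde d_j)/V .
\]
The first term has norm at most $M\eps_j/(32M)=\eps_j/32$. By Lemma~\ref{lem:perturb} and~\eqref{eq:drift}, the second has norm at most $m\cdot2\theta\eps_j=\eps_j/32$.

(ii) By~\eqref{eq:norms}, $\nm{x^\top d_J/V}{j}\le2M(2/R)^{J-j}\eps_j\le\eps_j/16$. Together with (i), this gives~\eqref{eq:fit} with label $y_j$.
\end{proof}

Write $d^*=d_{T+1}$. The perturbations ensure that every block still contains the points that we need at the final scale.

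\begin{lemma}\label{lem:dense}
For every $i$ and every affine function $\chi$ with $\nm{\chi}{T+1}\le MV\eps_{T+1}$, there is an $x\in X_i$ with $\nm{x^\top d^*-\chi}{T+1}\le V\eps_{T+1}$.
\end{lemma}
\begin{proof}
We first describe a reduction step at any $j\le T$. By Lemma~\ref{lem:perturb} and~\eqref{eq:drift},
\[
\nm{(g^{j,a})^\top d^*-\kappa_j\psi_{j,a}}{j}\le mP\cdot\frac{\theta\eps_j}{16m}=\frac{\kappa_j}{4}.
\]
In the basis $\psi_{j,0},\psi_{j,1}$, the norm $\nm{\cdot}{j}$ is the maximum norm. The two functions $(g^{j,a})^\top d^*$ thus form the columns of a matrix $\kappa_j(I+E)$, where $E$ has operator norm at most $1/2$. Any affine function $\varphi$ is therefore a combination of them with coefficients of absolute value at most $2\nm{\varphi}{j}/\kappa_j$. Rounding these coefficients toward zero gives $g\in\Z^n$ with
\begin{equation}\label{eq:reduce}
\|g\|_1\le2mP\nm{\varphi}{j}/\kappa_j,\qquad\nm{\varphi-g^\top d^*}{j}\le2\kappa_j .
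\end{equation}

Now start from $\varphi=\chi-Vs_i^\top d^*$. By~\eqref{eq:norms}, $\nm{\chi}{1}\le MV\eps_1$. Also $s_i^\top d_1=0$ and $\nm{d^*-d_1}{1}\le3M\eps_1$. Hence $\nm{\varphi}{1}\le4mMV\eps_1=4mMP^2$. We subtract functions of the form $g^\top d^*$ in three stages.

First, the last two coordinates of $d^*$ are $w$ and $1$. Rounding the slope and intercept of $\varphi$ toward zero leaves a remainder of norm at most $2$ on $I_1$, using a vector of $\ell_1$ norm at most $36mMP^2$.

Second, apply~\eqref{eq:reduce} with $j=1$. Since $\kappa_1=1/(256mP)$, this uses a vector of $\ell_1$ norm at most $1024m^2P^2$.

Third, apply~\eqref{eq:reduce} with $j=1+L,1+2L,\dots,T$. Before each of these $r$ steps, the remainder has norm at most $2\kappa_{j-L}=2P\kappa_j$. Each step therefore uses a vector of $\ell_1$ norm at most $4mP^2$.

The sum $g$ of all these vectors satisfies $\|g\|_1\le RP^2\le V/(32M)$. The final remainder has norm at most $2\kappa_T\le PR^2\eps_{T+1}\le V\eps_{T+1}$ on $I_{T+1}$. Take $x=Vs_i+g$.
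\end{proof}

\begin{theorem}\label{th:many}
Let $p\in[1,\infty]$, $n\ge32$, $U\ge(3n)^{120}$, and $k\le n-2$. Then
\[
N_k(n,U)=\Omega\big(n\log U/\log n\big).
\]
This holds even when $0=x^0\in\cS$, $c=e_n$, and it is promised that either $z(\cS)=1$ or $z(\cS)\le1/2$.
\end{theorem}
\begin{proof}
Run the adversary for $T=\Omega(n\log U/\log n)$ calls. Let $t$ be an affine function that maps $I_{T+1}$ onto $[-1,1]$. Let $x_i^\pm\in X_i$ be the points given by Lemma~\ref{lem:dense} for $\chi=2V\eps_{T+1}(1\pm t)$. Put
\[
\cS_0=A_{T+1},\qquad\cS_1=\cS_0\cup\{x_i^+,x_i^-\mid i=1,\dots,m\}.
\]

\emph{The answers are correct for both sets.} By Section~\ref{sec:adv}, it suffices to show that $\cS_1\subseteq A_j\cup W_j(h^j)$ for each $j\le T$. Points first returned in call $j$ lie in $W_j(h^j)$ by Step 2. A point $x$ first returned in a call $J>j$ satisfies $\nm{x^\top d_J}{J}\le2MV\eps_J$ by~\eqref{eq:fit}. The points $x_i^\pm$ satisfy the same inequality with $J=T+1$. Lemma~\ref{lem:nested}(ii) places all of these points in $W_j(h^j)$.

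\emph{We have $z(\cS_0)\le1/2$.} Fix $w^*\in I_{T+1}$. Suppose that $x$ was first returned in call $j$, with label $\ell\ne y_j$. Then $\tau=t_j(w^*)$ lies in $[y_j,y_j+1/4]$. By~\eqref{eq:fit} and Lemma~\ref{lem:nested}(i),
\[
\frac{x^\top d^*(w^*)}{V\eps_j}\le(\tau-y_j)^2-(\tau-\ell)^2+\frac3{16}\le\frac1{16}-\frac9{16}+\frac3{16}<0 .
\]
Thus $d^*(w^*)$ is a feasible objective. Its first $m-1$ coordinates are at most $1/(4m)$ in absolute value, and $0\le w^*\le1/4$. Its $\ell_1$ distance from $e_n$ is therefore at most $1/2$.

\emph{We have $z(\cS_1)=1$.} Any vector $d$ with last coordinate $1$ can be written as $d^*(w)+v$, where $w\in\R$ and $v$ is supported on the first $m-1$ coordinates. The numbers $s_i^\top v$ sum to zero and include the first $m-1$ entries of $v$. Hence $s_i^\top v\ge\|v\|_\infty/m$ for some $i$, and then $x^\top v\ge0$ for all $x\in X_i$.

Choose the sign so that $\pm t(w)\ge0$. An affine function of $t$ that is bounded by $1$ on $[-1,1]$ is bounded by $1+|t|$ everywhere. Therefore
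\[
(x_i^\pm)^\top d\ \ge\ (x_i^\pm)^\top d^*(w)\ \ge\ V\eps_{T+1}\big(1+|t(w)|\big)\ >\ 0 ,
\]
and $d$ is infeasible. By scaling, every feasible objective has nonpositive last coordinate. It follows that $z(\cS_1)=1$, attained at $d=0$.
\end{proof}

Theorems~\ref{th:two}--\ref{th:many} and the bound~\eqref{eq:upper} establish the table in the introduction for $U\ge(3n)^{120}$.

It remains to consider models without auxiliary variables, for which $\cS$ contains every integer point of its convex hull. This is automatic when $\cS\subseteq\{0,1\}^n$. For general integers, it costs only logarithmically many coordinates if we allow a half-integral target. The upper bounds are unaffected by such a target, since we may double $\cS$ and $x^0$.

\begin{corollary}\label{cor:pure}
Let $n$ be sufficiently large, $(3n)^{120}\le U\le2^n$, and $k\le n-\lceil5\log_2n\rceil-2$. For sets of the form $\cS=\{x\in\Z^n\mid Ax\le b\}\subseteq\mathcal B$ and half-integral targets, every deterministic algorithm needs $\Omega((n^2/k)\log U/\log n)$ calls. If $k\le n/101$, it needs $\Omega((n^2/k)\log U)$ calls.
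\end{corollary}
\begin{proof}
Let $\nu=\lceil5\log_2n\rceil$. In dimension $n-\nu$, the sets $\cS_0,\cS_1$ of Theorems~\ref{th:few} and~\ref{th:many} have at most $n^4$ points. Given such a set, append to each point its own \emph{tag} in $\{0,1\}^\nu$. Reserve the tags $e_i$ and $\one-e_i$ for $2\nu$ additional points whose other coordinates are zero.

The tags are distinct vertices of a cube, so the resulting set contains every integer point of its convex hull. Take the target $(0,\one/2)$ and the estimate $(c,0)$. The reserved points force every feasible objective to vanish on the tag coordinates. The optimal value is therefore unchanged.

An algorithm for tagged sets can be simulated call for call on untagged sets. Given an order on tagged tuples, rank an untagged tuple by the best tagged tuple obtainable from it. Here each entry is either replaced by a reserved point or given a tag, and tags are assigned to points injectively, avoiding the reserved tags and respecting earlier assignments. After the call, return that best tagged tuple and make its tags permanent. At the end, give unused tags to the remaining points. Every tuple of the final tagged set was considered in every call, so all answers are correct. The two theorems now apply.
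\end{proof}

\section{Conclusion and Future Directions}

We have determined, up to a logarithmic factor, how the number of problems needed for inverse integer optimization depends on the number of copies of the forward model in each. A black-box reduction that solves one problem needs exactly $n$ copies. With $n-1$ copies, two problems suffice. With any smaller number and $U\ge(3n)^{120}$, the total number of copies over all problems is $\Omega(n^2\log U/\log n)$. A cutting-plane method comes within a factor $O(\log n)$ of this total using one copy at a time.

For $k=1$ and $U\ge n$, the bound $\Theta(n^2\log U)$ shows that the center of gravity method makes an optimal number of forward solves, up to a constant factor. Trust regions and other side constraints cannot improve this worst case. By Section~\ref{sec:sep}, the same lower bound holds for reducing separation to optimization over integer polytopes. For binary programs and $p<\infty$, the lower bound is $\Omega(n^2)$.

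Some gaps remain. A factor of $\log n$ separates our bounds when $n/100<k\le n-2$, and also for binary programs with $k\le n/100$. For models without auxiliary variables, we locate the transition only to within $O(\log n)$ copies. Finally, our adversaries defeat deterministic algorithms, and we do not know whether randomization changes the transition at $k=n-1$.

\end{document}
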